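\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{setspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}

\title{Vote Delegation and the Ex-ante Minority:\\ A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Gersbach, Mamageishvili and Schneider. If voters independently prefer $A$ to $B$ with a common probability $p\in(\frac12,1)$, and ties are broken fairly, then delegating additional votes to them at random can only hurt $A$. We give a proof without calculation: with or without delegation, $A$ wins in exactly half of all scenarios, and without delegation it wins in a most probable half. The proof also shows exactly when the loss is strict, which it is for Poisson electorates but not for every distribution of the number of voters. The same count covers capped delegation and weighted voting. For the authors' formula for capped delegation, it confirms their conjecture that a cap never hurts $A$.
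\end{abstract}

\onehalfspacing

\section{Introduction}

\subsection{Motivation and Results}

In liquid democracy and on many blockchains, people who do not wish to vote may pass their votes to others, often without knowing how those votes will be used. \cite{GMS}, henceforth GMS, ask who benefits. In their model, each voter independently prefers $A$ to $B$ with probability $p\in(\frac12,1)$, each of $m\geq1$ delegators picks a voter at random, and ties are broken fairly. Their main theorem says that $A$, the ex-ante majority, is less likely to win than if the delegators had abstained.

We prove this theorem by counting. Fix the number of voters and who delegates to whom. Call a list of the voters' preferences, together with the toss of a tie-breaking coin, a \emph{scenario}. Two observations suffice:
\begin{enumerate}
\item With or without delegation, $A$ wins in exactly half of the scenarios.
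\item Without delegation, $A$ wins in a most probable half.
\end{enumerate}
So delegation can only exchange scenarios in which $A$ wins for equally many scenarios that are no more probable.

We obtain three results in this model. First, we prove the theorem on free delegation. GMS state a strict inequality for every distribution of the number of voters. This needs a small correction: with a single voter, for instance, delegation changes nothing. We prove the weak inequality for all distributions and the strict one in every case in which it is true. Second, the same proof applies to capped delegation and to weighted voting. Third, we prove Conjecture~1 of GMS, that $A$ does at least as well under capped as under free delegation. This last result concerns the formula by which GMS define the capped winning probability. We do not claim it for their sequential algorithm, which is a different process.

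\subsection{Application to Information Aggregation}

As GMS point out, one may read $A$ as the correct decision and the preferences as independent signals of accuracy $p$ which voters follow. Our proof then has the following meaning. A procedure that treats the alternatives alike must err in half of the scenarios, and can only choose in which half. Conventional voting places its errors in the least probable scenarios.

\section{Related Literature}

The weak inequality follows from the classical optimality of simple majority for independent and equally competent voters, a special case of results of \cite{NP} and \cite{SG}. The classical argument weighs each profile of votes against its mirror image, in which $A$ and $B$ are interchanged.

The proofs for delegation that we know proceed in the same way.\footnote{Our references to GMS are to the arXiv version of October 2021. We have not consulted the text of their later discussion paper \citep{GMS22}.} GMS establish a symmetry lemma for the conditional winning probabilities, split a binomial sum, re-index one part and compare coefficients. Closest to our argument is the proof of their Theorem~3 on weighted voting, which compares each winning minority coalition with its complement. It is written out for an odd number of voters and weights that allow no ties. \citet[Theorem~2]{GSS} prove the weak inequality with ties and for either parity, using five families of coalitions and three separately treated sums.

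We also use the mirror symmetry, but only to count the scenarios in which $A$ wins. Because the coin is part of the scenario, ties and parity play no role in the proof of the inequality, and there is no sum to manipulate. Neither of our ingredients is new. It is folklore that a self-dual Boolean function takes each value on half of its inputs. The fact that the most probable points form a most probable set of given size is the simplest case of the lemma of \cite{NeyP}. Our contribution is to reduce the delegation theorem, including its cases of equality, to these two facts. No cited result is used in the proofs.

\section{Model}

There are $i\geq0$ voters with probability $F(i)$. Given $i$, each voter is independently an $A$-voter with probability $p$ and a $B$-voter otherwise. We write $k$ and $l=i-k$ for the sizes of the two parties. When $k\neq l$, we call the party with fewer members the \emph{smaller party}. There are also $m$ delegators. Unless stated otherwise, $F$ is arbitrary, $m\geq1$ and $\frac12<p<1$.

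The alternative with more votes wins. An independent fair coin with faces $A$ and $B$ is tossed in advance and decides in case of a tie. If $i=0$, no votes are cast and the coin decides. The procedures are as follows.
\begin{itemize}
\item \emph{Conventional voting:} The vote totals are $k$ and $l$. The probability that $A$ wins is $P(p)$.
\item \emph{Free delegation:} Each delegator gives one vote to a uniformly chosen voter, independently of everything else. If $h$ of these votes reach $A$-voters, the totals are $a=k+h$ and $b=l+m-h$. The probability that $A$ wins is $P(p,m)$.
\item \emph{Capped delegation,} with an integer cap $c\geq1$: The totals $a$ and $b$ of free delegation are replaced by $\min\{a,ck\}$ and $\min\{b,cl\}$. The probability that $A$ wins is $P_c(p,m)$.
\end{itemize}
Given $i\geq1$ and $k$, the number $h$ is binomial with parameters $m$ and $k/i$. These three probabilities are therefore the ones defined in equations (1)--(3) of GMS.

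Algorithm~1 of GMS describes a second way to impose the cap, which we call \emph{sequential}. The delegated votes are handed out one at a time, each to a uniformly chosen voter who holds fewer than $c$ votes, and are discarded once no such voter remains. We write $\widetilde P_c(p,m)$ for the resulting probability that $A$ wins.\footnote{The two versions differ. For $k=1$, $l=2$ and $m=c=2$, alternative $A$ wins with probability $\frac1{18}$ in the first version and never in the sequential one.}

\section{Results}

Table~\ref{table} shows the idea for three voters and two delegators who have both chosen the first voter. No tie is possible, so we omit the coin. Each procedure elects $A$ in four of the eight columns, and conventional voting takes the four most probable ones. Delegation exchanges $BAA$ for the less probable $ABB$.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
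\begin{tabular}{|l|cccc|cccc|}
\hline
Preferences & $AAA$ & $AAB$ & $ABA$ & $BAA$ & $ABB$ & $BAB$ & $BBA$ & $BBB$\\ \hline
Probability & $0.216$ & $0.144$ & $0.144$ & $0.144$ & $0.096$ & $0.096$ & $0.096$ & $0.064$\\ \hline
Conventional & $A$ & $A$ & $A$ & $A$ & $B$ & $B$ & $B$ & $B$\\ \hline
Delegation & $A$ & $A$ & $A$ & $B$ & $A$ & $B$ & $B$ & $B$\\ \hline
\end{tabular}
\caption{Probabilities for $p=0.6$, and the winner under each procedure.}
\label{table}
\end{table}

\subsection{Free Delegation}

The following is Theorem~1 of GMS, with the exact condition for strictness.

\begin{theorem}\label{free}
Let $m\geq1$ and $\frac12<p<1$. Then $P(p,m)\leq P(p)$ for every $F$. The inequality is strict if and only if
\begin{equation}\label{cond}
F(i)>0\ \text{ for some } i\geq3 \text{ such that $i$ is odd or } m\geq2.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

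In particular, $P(p,m)<P(p)$ for all $m\geq1$ whenever an odd electorate of at least three voters is possible, as it is under a Poisson distribution with positive mean.

\subsection{Capped Delegation}

The next statement is Theorem~2 of GMS, whose strict inequality needs a similar qualification.

\begin{theorem}\label{capped}
Let $m,c\geq1$ and $\frac12<p<1$. Then $P_c(p,m)\leq P(p)$ and $\widetilde P_c(p,m)\leq P(p)$. Each inequality is strict if and only if the smaller party wins with positive probability under the corresponding capped procedure. Both are strict if $c\geq2$ and $F(i)>0$ for some odd $i\geq2m+1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Counting also lets us compare two delegation procedures, which gives Conjecture~1 of GMS.

\begin{theorem}\label{between}
Let $m,c\geq1$ and $\frac12<p<1$. Then $P(p,m)\leq P_c(p,m)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
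\end{proof}

\section{Weighted Voting}

Suppose that $n$ voters have fixed weights $w=(w_1,\dots,w_n)$, and that the party of greater total weight wins, with ties decided by the coin. Write $P_{n,w}(p)$ for the probability that $A$ wins, and $P_n(p)$ when all weights are $1$.

\begin{theorem}\label{weighted}
$P_{n,w}(p)\leq P_n(p)$ for all $n\geq1$, all non-negative weights $w$ and $\frac12\leq p\leq1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

This is Theorem~3 of GMS. They state it for $p\in[0,1]$, but for $p<\frac12$ the inequality is reversed, as one sees by renaming the alternatives.

\section{Discussion and Conclusion}

Delegation that is blind to preferences changes which scenarios $A$ wins, but not how many. With independent and identically distributed preferences, conventional voting already gives the ex-ante majority the best selection. The uniform choice of proxies matters only for strictness: the weak inequality holds, with the same proof, for any assignment of delegated votes that is independent of the preferences and the coin, given the number of voters. We leave open whether Theorem~\ref{between} also holds with $\widetilde P_c$ in place of $P_c$.

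\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{free}]
Condition on $i$ and on the delegators' choices. A scenario is a word in $\{A,B\}^{i+1}$ that lists the $i$ preferences and the coin. Its probability, $\frac12p^k(1-p)^{i-k}$, is strictly increasing in the number $k$ of $A$-voters.

\emph{Inequality.} Let $C$ and $D$ be the sets of scenarios in which $A$ wins under conventional voting and under delegation. Each contains exactly half of the scenarios, because switching every letter switches the winner. Since $k\geq i/2$ inside $C$ and $k\leq i/2$ outside, no half is more probable than $C$. Thus $\Pr(D)\leq\Pr(C)$, and averaging gives $P(p,m)\leq P(p)$.

\emph{Strictness.} If the smaller party wins in no scenario, then $C$ and $D$ differ only among the equally probable scenarios with $k=i/2$, so $\Pr(D)=\Pr(C)$. Otherwise, switching letters if necessary, we find a scenario in $D$ with $k<i/2$. Exchanging it for one in $C\setminus D$ gives a more probable half, so $\Pr(D)<\Pr(C)$. Hence $P(p,m)<P(p)$ if and only if the smaller party wins with positive probability.

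At best, that party receives all delegated votes and is favored by the coin. So it can win exactly when it is non-empty and trails by at most $m$. A non-empty smaller party requires $i\geq3$, and its least possible deficit is then $1$ for odd $i$ and $2$ for even $i$. This is condition~\eqref{cond}.
\end{proof}

The remaining theorems follow from the same count.\medskip

\begin{proof}[Proof of Theorem~\ref{capped}]
Condition on $i$ and on the recipients of the delegated votes. In both versions, these recipients are chosen independently of the scenario, and switching every letter interchanges the two vote totals and turns the coin. Hence the paragraphs \emph{Inequality} and \emph{Strictness} above apply without change.

For the last claim, let $c\geq2$ and let $i\geq2m+1$ be odd with $F(i)>0$. With positive probability, there are $i$ voters, $k=(i-1)/2$, the delegated votes go to $m$ distinct $A$-voters, and the coin shows $A$. The cap then removes no votes, and the totals are $k+m$ and $k+1$. So the smaller party wins.
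\end{proof}

\begin{proof}[Proof of Theorem~\ref{between}]
Condition on $i$ and on the delegators' choices. Suppose that $k>l$ and that $A$ wins under free delegation. If $a>b$, then $\min\{a,ck\}>\min\{b,cl\}$. If $a=b$, then $\min\{a,ck\}\geq\min\{b,cl\}$ and the coin shows $A$. Either way, $A$ still wins under the cap. The same holds for $B$ when $l>k$.

Thus the scenarios that $A$ loses through the cap have $k\leq i/2$, and those that it gains have $k\geq i/2$. There are equally many of each kind, since both procedures elect $A$ in half of the scenarios. The gains are therefore at least as probable as the losses, and averaging proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weighted}]
For fixed weights, switching every letter of a scenario again switches the winner. The paragraph \emph{Inequality}, with $i=n$, proves the claim for $\frac12<p<1$. The endpoints follow because both sides are polynomials in $p$.
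\end{proof}

\end{document}
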